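# Fluctuations of a viscosity splitting algorithm: a threshold for monotone ratios of the resolvent parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity splitting algorithm of Bin Dehaish, Latif, Bakodah and Qin converges strongly to a common solution of an inclusion and an equilibrium problem in a Hilbert space. It uses viscosity weights $\alpha_n$ and two resolvent parameters $r_n,s_n$. We ask when strong convergence can be improved to a bound, independent of the operators, on the number of $\varepsilon$-fluctuations of the iterates. Suppose that $\alpha_n=c(n+n_0)^{-a}$ with $0<a\le1$, that $r_n,s_n$ stay in a compact subset of $(0,\infty)$, that $r_n$ and the relaxation weights have increments $o(1/n)$, and that $s_n/r_n$ is monotone with limit $\rho$. We prove that such a bound exists if and only if $|s_n/r_n-\rho|=O(\sqrt{\alpha_n})$. If this condition fails, there are linear examples whose successive jumps dominate any prescribed null sequence. If it holds, the viscosity mapping is constant, and the parameters satisfy further regularity conditions, the iterates have uniformly bounded quadratic variation.

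**Keywords:** equilibrium problem; splitting algorithm; viscosity approximation; resolvent; fluctuation bound; quadratic variation

## 1 Introduction

A splitting algorithm treats a problem made of several monotone operators by using each operator separately [1]. Adding Moudafi's viscosity term [2] is a standard way to obtain convergence in norm. For a common solution of an inclusion $0\in Ax+Bx$ and an equilibrium problem, Bin Dehaish, Latif, Bakodah and Qin [3] considered
$$
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n,\qquad y_n=T_{s_n}J_{r_n}(x_n-r_nAx_n+e_n).\tag{1.1}
$$
Here $f$ is a contraction, $A$ is $\nu$-inverse-strongly monotone, $J_r$ and $T_s$ are the resolvents of $B$ and of the bifunction, and the three weights sum to one. By Theorem 3.1 of [3], if a common solution exists, then $\{x_n\}$ converges strongly to one provided that
$$
\alpha_n\to0,\quad \sum\alpha_n=\infty,\quad 0<\liminf\beta_n\le\limsup\beta_n<1,\quad \sum\|e_n\|<\infty,
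$$
$$
0<\inf r_n\le\sup r_n<2\nu,\quad \liminf s_n>0,\quad |r_{n+1}-r_n|+|s_{n+1}-s_n|\to0.
$$

Iterations of this kind have no effective rate of convergence in general [4]. The usual substitute is a rate of metastability. Such rates are known for Halpern's iteration [5], for viscosity schemes [6], and for a method of alternating resolvents [7]. A stronger substitute is a bound on the number of times the sequence moves by $\varepsilon$; see [8] for a comparison. The model result is due to Jones, Ostrovskii and Rosenblatt [9]; see also [10]. It states that the ergodic averages of a linear nonexpansive operator, which are Halpern iterates, have uniformly bounded quadratic variation. Finite length, on the other hand, can fail even for Tikhonov paths in the plane [11].

We determine when (1.1) admits a fluctuation bound, for regular control sequences with monotone ratio $\rho_n=s_n/r_n$. The necessary and sufficient condition is
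$$
|\rho_n-\rho|=O(\sqrt{\alpha_n}),\qquad \rho=\lim\rho_n.\tag{1.2}
$$
For example, let $f$ be constant, $e_n=0$, $\alpha_n=2/(n+4)$ and $\beta_n=1/2$. If $r_n=1$ and $s_n=1+n^{-b}$ with $b\ge1/2$, the jumps of the iterates are always square summable. If $0<b<1/2$, they can tend to zero as slowly as one likes. Yet for $r_n=s_n=1+n^{-b}$ they are square summable for every $b>0$. The obstruction therefore comes from varying the two parameters separately.

Condition (1.2) says that $\rho_n+i\sqrt{\alpha_n}$ approaches the real axis nontangentially, so the result resembles the contrast between Fatou's theorem and Littlewood's counterexample [12]. A squared resolvent scale also appears in [13], which studies convergence when the resolvent parameters vanish. Here they stay away from zero, and the question is how the convergence takes place.

Several tools are borrowed. We use Browder's path [14] with the monotonicity argument of [5, 15], a recursion for consecutive differences as in [16], and the dyadic decomposition of [9]. The passage from constant to general $f$ adapts Suzuki's comparison [17] and its iterated form in [6]. One of our two examples is a weighted version of the Su-Schrieffer-Heeger chain [18].

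Section 2 contains the notation and the basic estimates. Section 3 gives the examples and the matching positive results. Section 4 treats pairs of equilibrium problems, schemes with one resolvent, and computational errors.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Bifunctions $F:C\times C\to\mathbb R$ are assumed to satisfy:

(A1) $F$ vanishes on the diagonal;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(A4) each $F(x,\cdot)$ is convex and lower semicontinuous.

Write $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$.

**Lemma 2.1** [19] *For $s>0$ and $z\in H$ there is exactly one $y=T_sz\in C$ such that $F(y,y')+\frac1s\langle y'-y,y-z\rangle\ge0$ for all $y'\in C$. The mapping $T_s$ is nonexpansive, and its fixed point set is $EP(F)$.*

Let $B$ be maximal monotone and $J_r=(I+rB)^{-1}$. Let $A:C\to H$ satisfy $\langle Ax-Ax',x-x'\rangle\ge\nu\|Ax-Ax'\|^2$, and let $f:C\to C$ be Lipschitz with constant $\kappa\in[0,1)$. Assume that $\Omega=(A+B)^{-1}(0)\cap EP(F)$ is nonempty. For $0<r\le2\nu$, the mapping $T_sJ_r(I-rA)$ is nonexpansive on $C$ and fixes each point of $\Omega$.

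A *run* is a sequence generated by (1.1) from such data, with $x_1\in C$, $\sup r_n<2\nu$ and $e_n=0$. It has *size at most $D$* if, for some $p\in\Omega$, the set
$$
C_D=\{x\in C:\|x-p\|\le D\}
$$
contains $x_1$ and is invariant under $f$. The whole run then lies in $C_D$. One may always take $D=\max\{\|x_1-p\|,\|f(p)-p\|/(1-\kappa)\}$. By scaling, we take $D=1$ in proofs.

Consider indices $i_1<j_1\le i_2<j_2\le\cdots$. A sequence has $L$ *$\varepsilon$-fluctuations* if there are $L$ such pairs with $\|x_{j_k}-x_{i_k}\|\ge\varepsilon$. It *realizes* a positive sequence $\{\varepsilon_k\}$ if there is an infinite chain of pairs with $\|x_{j_k}-x_{i_k}\|\ge\varepsilon_k$ for all $k$. A convergent sequence can realize only null sequences.

We use the following conditions on the control sequences.

**(C0)** $\alpha_n,\beta_n,\gamma_n\in(0,1)$ sum to one, $\alpha_n\to0$, $0<\inf\beta_n\le\sup\beta_n<1$, and $r_n,s_n$ lie in a compact subset of $(0,\infty)$.

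**(C1)** $\alpha_n=c(n+n_0)^{-a}$, where $c>0$, $n_0\ge0$ and $0<a\le1$.

**(C2)** $|\beta_{n+1}-\beta_n|+|r_{n+1}-r_n|=o(1/n)$.

**(C3)** $\sum_{j\ge n}|\rho_{j+1}-\rho_j|=O(\sqrt{\alpha_n})$, where $\rho_n=s_n/r_n$.

Condition (C3) implies (1.2), and the two are equivalent when $\{\rho_n\}$ is eventually monotone.

The letter $M\ge1$ denotes a constant that depends only on $\kappa$ and the control sequences, and may change between occurrences. The expressions "large $n$" and $o(1)$ are uniform in the same sense. Put
$$
\tau_n=\gamma_nr_n,\qquad q_n=1-(1-\kappa)\alpha_n,\qquad I_k=\{n:2^k\le n<2^{k+1}\}.
$$
We call $I_k$ a *block*. Under (C0), $\gamma_n,\tau_n,q_n$ are bounded away from zero. Under (C1),
$$
\frac{\alpha_n}{\alpha_{n+1}}=1+\frac{a+o(1)}n,\qquad n\alpha_n\ge\frac1M,\qquad \sum_{n\in I_k}\alpha_n\ge\frac1M.\tag{2.1}
$$

For $x\in C$ and $r,s>0$, let $z=J_r(x-rAx)$ and $y=T_sz$. The *residual* of $x$ for $(r,s)$ is
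$$
R=(m,l)=\Big(\frac{x-y}r,\frac{z-y}r\Big)\in H\oplus H.
$$
The next lemma separates two ways of changing the parameters. A common change of scale contributes a quadratic error, whereas a change of ratio contributes a linear one.

**Lemma 2.2** *Let $r\le2\nu$. Let unprimed quantities belong to $x$ and $(r,s)$, and primed quantities to $x'$ and $(r',s')$. Put $\varrho=s/r$ and $\varrho'=s'/r'$. Then*
$$
\langle m-m',x-x'\rangle\ge\frac r2\|m-m'\|^2+\frac r4\|l-l'\|^2-\frac{2(r-r')^2}r\|R'\|^2-\frac{|\varrho-\varrho'|}{\varrho'}\|l'\|\,\|y-y'\|.
$$

*Proof* Write $\Delta$ for an unprimed quantity minus its primed counterpart. Put $v=m-l$ and $b=v-Ax$, so that $b\in Bz$. We have
$$
\Delta x=\Delta z+r\Delta v+(r-r')v'=\Delta y+r\Delta m+(r-r')m'.
$$
The definition of $T_s$ and (A2) give $\langle l/\varrho-l'/\varrho',\Delta y\rangle\ge0$. Together with the assumptions on $A$ and $B$, this yields
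$$
\begin{aligned}
\langle Ax-Ax',\Delta x\rangle&\ge\tfrac r2\|Ax-Ax'\|^2,\\
\langle\Delta b,\Delta x\rangle&\ge r\langle\Delta b,\Delta v\rangle+(r-r')\langle\Delta b,v'\rangle,\\
\langle\Delta l,\Delta x\rangle&\ge r\langle\Delta l,\Delta m\rangle+(r-r')\langle\Delta l,m'\rangle+(\varrho/\varrho'-1)\langle l',\Delta y\rangle.
\end{aligned}
$$
The left sides add up to $\langle\Delta m,\Delta x\rangle$. The first terms on the right add up to
$$
\tfrac r2\big(\|\Delta m\|^2+\|\Delta b\|^2+\|\Delta l\|^2\big).
$$
The sum of the two terms containing $r-r'$ is at least
$$
-\frac r2\|\Delta b\|^2-\frac r4\|\Delta l\|^2-\frac{(r-r')^2}{r}\Big(\frac{\|v'\|^2}2+\|m'\|^2\Big).
$$
Since $\|v'\|^2\le2\|R'\|^2$, the result follows. $\square$

Taking $x'=p$ and equal parameters gives
$$
\tfrac r4\|R\|^2\le\|m\|\qquad(x\in C_1).\tag{2.2}
$$
Define $U_n(x,m)=x+\alpha_n(f(x)-x)-\tau_nm$. If $R_n=(m_n,l_n)$ is the residual of $x_n$ for $(r_n,s_n)$, then $x_{n+1}=U_n(x_n,m_n)$.

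**Lemma 2.3** *Assume* (C0). *Let $R$ be the residual of $x$ for $(r_n,s_n)$ and $R'$ that of $x'$ for $(r',s')$, where $r'$ and $s'/r'$ lie in the closures of $\{r_j\}$ and $\{\rho_j\}$, respectively. Put $\delta=|r_n-r'|$ and $\theta=|\rho_n-s'/r'|$. Then*
$$
\begin{aligned}
\|U_n(x,m)-U_n(x',m')\|^2\le{}&q_n^2\|x-x'\|^2-M^{-1}\|R-R'\|^2\\
&+M(\delta^2+\theta^2)\|R'\|^2+M\theta\|R'\|\,\|x-x'\|.
\end{aligned}
$$

*Proof* Put $\sigma=\gamma_n/(1-\alpha_n)\in[\gamma_n,1-\beta_n]$ and $X=\Delta x-\sigma r_n\Delta m$. By Lemma 2.2,
$$
\|X\|^2\le\|\Delta x\|^2-\sigma(1-\sigma)r_n^2\|\Delta m\|^2-\tfrac12\sigma r_n^2\|\Delta l\|^2+M\delta^2\|R'\|^2+M\theta\|R'\|\,\|\Delta y\|.
$$
Since $\|\Delta y\|\le\|\Delta x\|+r_n\|\Delta m\|+\delta\|R'\|$, Young's inequality gives
$$
\|X\|^2\le\|\Delta x\|^2-M^{-1}\|\Delta R\|^2+M(\delta^2+\theta^2)\|R'\|^2+M\theta\|R'\|\,\|\Delta x\|.
$$
The vector to be estimated is $\alpha_n(f(x)-f(x'))+(1-\alpha_n)X$. By the Cauchy-Schwarz inequality, its squared norm is at most $q_n\big(\alpha_n\kappa\|\Delta x\|^2+(1-\alpha_n)\|X\|^2\big)$. This proves the claim. $\square$

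**Lemma 2.4** *Assume* (C0)-(C3). *Let $\{x_n\}$ be a run of size at most $1$, and put $w_n=\|x_{n+1}-x_n\|$.*

(a) *If $a<1$ or $c(1-\kappa)>1$, then $w_n\le M\alpha_n$ and $\sum_{n\in I_k}w_n\le M$.*

(b) *For all $a,c$ allowed by* (C1) *and $0<\varepsilon\le1$, the run has at most $M\varepsilon^{-M}$ $\varepsilon$-fluctuations within each block.*

*Proof* Put $\theta_n=|\rho_{n+1}-\rho_n|$ and $\delta_n=|r_{n+1}-r_n|+|\tau_{n+1}-\tau_n|=o(1/n)$. The iteration and (2.2) give
$$
\|m_n\|+\|R_n\|^2\le M(\alpha_n+w_n).\tag{2.3}
$$
With $X_n=U_{n+1}(x_{n+1},m_{n+1})-U_{n+1}(x_n,m_n)$, we have
$$
x_{n+2}-x_{n+1}=X_n+(\alpha_n-\alpha_{n+1})(x_n-f(x_n))+(\tau_n-\tau_{n+1})m_n.\tag{2.4}
$$
By Lemma 2.3,
$$
\|X_n\|^2\le q_{n+1}^2w_n^2+M(\delta_n^2+\theta_n^2)\|R_n\|^2+M\theta_n\|R_n\|w_n.\tag{2.5}
$$
Let $b_n=\max\{w_n,1/n\}$. Using $\sqrt{Y^2+Z}\le Y+Z/(2Y)$, we obtain
$$
\|X_n\|\le q_{n+1}b_n+M\theta_n\|R_n\|+M\delta_n^2\|R_n\|^2/b_n.
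$$
The last term is at most $M\alpha_n/n$, by (2.1) and (2.3). Also $1/(n+1)\le q_{n+1}b_n+\alpha_n/n$. Hence (2.4) gives
$$
b_{n+1}\le(q_{n+1}+M\delta_n)b_n+M\alpha_n/n+M\theta_n\sqrt{\alpha_n+b_n}.
$$
In terms of $g_n=b_n/\alpha_n$ and $h_n=1/n+\theta_n/\sqrt{\alpha_n}$, this implies
$$
g_{n+1}\le\Big(1+\frac{a+o(1)}n-(1-\kappa)\alpha_n\Big)g_n+Mh_n\sqrt{1+g_n}.\tag{2.6}
$$
By (C3), $\sum_{n\in I_k}h_n\le M$.

(a) For large $n$, the coefficient of $g_n$ is at most $1-\alpha_n/M$. By (2.1), the product of these coefficients over a late block is bounded away from $1$. Iterating (2.6) block by block shows that $G=\max_{n\le N}g_n$ satisfies $G\le M+M\sqrt{1+G}$ for every $N$. Thus $g_n\le M$. Summing (2.6) over $I_k$ now gives $\sum_{n\in I_k}\alpha_ng_n\le M$.

(b) In view of (a), we may assume $a=1$. Choose $j\le M\log(2/\varepsilon)$ so that the product of the $q_n$ over any $j$ consecutive blocks is at most $\varepsilon/4$. If $k<j$, then $I_k$ has at most $M\varepsilon^{-M}$ elements.

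Otherwise, restart the iteration from $p$ at time $2^{k-j}$, and mark the resulting quantities with a tilde. Then $\|x_n-\tilde x_n\|\le\varepsilon/4$ on $I_k$. Initially $\tilde g_n\le M$. Inequality (2.6) applies to the restarted sequence and gives
$$
1+\tilde g_{n+1}\le(1+Mh_n)(1+\tilde g_n).
$$
Therefore $\tilde g_n\le Me^{Mj}$ on $I_k$. Since $a=1$, the restarted sequence has length at most $M\varepsilon^{-M}$ on $I_k$. Each $\varepsilon$-fluctuation of $\{x_n\}$ there is an $\varepsilon/2$-fluctuation of $\{\tilde x_n\}$, and (b) follows. $\square$

**Lemma 2.5** *Assume* (C0)-(C3). *Let $\{x_n\}$ be a run of size at most $1$ with $f\equiv u$. There are $k_0\le M$ and a sequence $\{\xi_n\}_{n\ge2^{k_0}}$ such that:*

(a) *$\sum_j\|\xi_{n_{j+1}}-\xi_{n_j}\|^2\le4$ for every increasing sequence of indices, and $\sum_n n\|\xi_{n+1}-\xi_n\|^2\le M$;*

(b) *the numbers $\hat d_k=\max_{n\in I_k}\|x_n-\xi_n\|$ satisfy $\sum_{k\ge k_0}\hat d_k^2\le M$;*

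(c) *$\sum_n\|R_n\|^2/(n\alpha_n)\le M$.*

*Proof* Put $\mu_n=\alpha_n/\tau_n$. By (C2) and (2.1), we can choose $k_0$ so that
$$
\alpha_n\le\tfrac12,\qquad 0<\mu_n-\mu_{n+1}\le M\mu_n/n\qquad(n\ge2^{k_0}).
$$
Let $S=T_{\rho r_1}J_{r_1}(I-r_1A)$, and let $\xi_n\in C_1$ be the fixed point of the contraction
$$
\xi\mapsto\frac{S\xi+r_1\mu_nu}{1+r_1\mu_n}.
$$
Its residual $\bar R_n$ for $(r_1,\rho r_1)$ has first component $\bar m_n=\mu_n(u-\xi_n)$. In particular $U_n(\xi_n,\bar m_n)=\xi_n$, and $\bar R_n\to0$ by (2.2).

Put $\phi_n=\|\xi_n-u\|^2\le4$. For $n<j$, Lemma 2.2 with equal parameters gives
$$
\tfrac{r_1}2\|\bar R_n-\bar R_j\|^2+(\mu_n+\mu_j)\|\xi_n-\xi_j\|^2\le(\mu_n-\mu_j)(\phi_j-\phi_n).\tag{2.7}
$$
Thus $\{\phi_n\}$ is nondecreasing, and
$$
\|\xi_n-\xi_j\|^2\le\phi_j-\phi_n,\qquad n\|\xi_{n+1}-\xi_n\|^2\le M(\phi_{n+1}-\phi_n).\tag{2.8}
$$
This proves (a).

Next put
$$
\sigma_k=\phi_{2^{k+1}}-\phi_{2^k},\qquad \bar\sigma_k=\sum_{j\ge k}2^{-a(j-k)/2}\sigma_j,
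$$
so that $\sum_k\bar\sigma_k\le M$. For $n\in I_k$, apply (2.7) along $n,2^{k+1},2^{k+2},\dots$. Since $\bar R_j\to0$,
$$
\|\bar R_n\|^2\le M\Big(\sum_{j\ge k}2^{-aj/2}\sqrt{\sigma_j}\Big)^2\le M\alpha_n\bar\sigma_k.
$$
Let $d_n=\|x_n-\xi_n\|$. Apply Lemma 2.3 to $x_n$ and $\xi_n$, with $\kappa=0$, $\delta\le M$ and $\theta\le M\sqrt{\alpha_n}$. Young's inequality gives
$$
\|x_{n+1}-\xi_n\|^2\le(1-\alpha_n)d_n^2-M^{-1}\|R_n\|^2+M\|\bar R_n\|^2.
$$
Moreover,
$$
d_{n+1}^2\le(1+\alpha_n/2)\|x_{n+1}-\xi_n\|^2+(1+2/\alpha_n)\|\xi_{n+1}-\xi_n\|^2.
$$
Using (2.1) and (2.8), we obtain, for $n\in I_k$,
$$
d_{n+1}^2\le(1-\alpha_n/2)d_n^2-M^{-1}\|R_n\|^2+M\alpha_n\bar\sigma_k+M(\phi_{n+1}-\phi_n).\tag{2.9}
$$
Iterating within $I_k$ yields
$$
\hat d_k^2\le d_{2^k}^2+M\bar\sigma_k,\qquad d_{2^{k+1}}^2\le(1-1/M)d_{2^k}^2+M\bar\sigma_k.
$$
These inequalities imply (b). Finally, sum (2.9) over $I_k$ and divide by $2^k\alpha_{2^k}\ge1/M$. This gives
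$$
\sum_{n\in I_k}\frac{\|R_n\|^2}{n\alpha_n}\le M(d_{2^k}^2+\bar\sigma_k),
$$
and (c) follows. $\square$

## 3 Main results

A *skew run* is a run for which $C=H$ is separable and
$$
A=0,\qquad F(x,y)=\langle Wx,y-x\rangle,\qquad f\equiv u,\qquad x_1=0,
$$
where $B$ and $W$ are skew-adjoint linear operators of norm at most $1$. Then (A1)-(A4) hold, $T_s=(I+sW)^{-1}$, and $0\in\Omega$. The size is at most $\|u\|$.

**Theorem 3.1** *Assume* (C0). *Let $\{\alpha_n\}$ be nonincreasing with $\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$. Let $\{\rho_n\}$ be eventually monotone with limit $\rho$, and suppose that*
$$
\limsup_{n\to\infty}\frac{|\rho_n-\rho|}{\sqrt{\alpha_n}}=\infty.
$$

(a) *There is $\varepsilon_*>0$ such that, for all $L$ and $N$, some skew run with $\|u\|\le1$ has $L$ $\varepsilon_*$-fluctuations after time $N$.*

(b) *Every positive null sequence is realized by a skew run.*

*Proof* Put $h=1/40$ and $Q=160$. The assumptions imply $\sum\alpha_n=\infty$. Choose $N_0<N_1<\cdots$ so that $\{\rho_n\}$ is monotone from $N_0$ on and
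$$
h\le\sum_{N_i\le n<N_{i+1}}\alpha_n\le2h.
$$
We call $[N_i,N_{i+1})$ a *cell*, and set
$$
\bar\alpha_i=\alpha_{N_i},\qquad \Lambda_i=|\rho_{N_{i+1}}-\rho_{N_i}|/\sqrt{\bar\alpha_i}.
$$
Since $\alpha_n/\alpha_{n+1}\le1+M\alpha_n$, we have $\bar\alpha_i\le M\bar\alpha_{i+1}$.

*The common construction.* We shall choose operators $P(t):H_1\to H_2$, affine in $t$, with $\|P(1)-P(0)\|\le1$. On $H=H_1\oplus H_2$ define the skew-adjoint operators
$$
K(t)(g,g')=(-P(t)^*g',P(t)g).
$$
Given an index $i$, real numbers $t^*$ and $\Delta\ne0$ with $|\Delta|\,\|K(t^*)\|\le1$, and a small $c_0>0$, put
$$
t_n=t^*+\frac{\rho_n-\rho_{N_i}}\Delta,\qquad \omega=c_0|\Delta|\sqrt{\bar\alpha_i},
$$
$$
W=\frac\omega\Delta(K(1)-K(0)),\qquad B=\omega K(t^*)-\rho_{N_i}W.
$$
Then $B+\rho_nW=\omega K(t_n)$. Both $B$ and $W$ have norm at most $\delta=c_0(1+\sup\rho_n)\sqrt{\bar\alpha_i}$, which is at most $1$ for small $c_0$.

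If $\|x\|\le1$, $z=J_rx$ and $y=T_sz$, then $x-z=rBz$ and $x-y=rBz+sWy$. Hence
$$
\|x-y-(rB+sW)x\|\le(r+s)^2\delta^2.
$$
For $\|u\|\le1$, the skew run therefore satisfies $\|x_n\|\le1$ and
$$
x_{n+1}=x_n+\alpha_n(u-x_n)-\omega\tau_nK(t_n)x_n+\zeta_n,\qquad\|\zeta_n\|\le Mc_0^2\bar\alpha_i.\tag{3.1}
$$

We need one consequence of this recursion. Suppose that it holds with $\|\zeta_n\|\le\alpha_n/100$ on $Q$ consecutive cells with union $[n',n'')$. Suppose also that vectors $\chi_n$, $n'\le n\le n''$, satisfy
$$
K(t_n)\chi_n=0,\quad\langle u,\chi_n\rangle=1,\quad\|\chi_n\|\le2,\quad\sum_{n'\le n<n''}\|\chi_{n+1}-\chi_n\|\le\tfrac1{100}.
$$
Then $\pi_n=\langle x_n,\chi_n\rangle$ obeys
$$
1-\pi_{n+1}\le(1-\alpha_n)(1-\pi_n)+\alpha_n/50+\|\chi_{n+1}-\chi_n\|.
$$
Since $Qh=4$, it follows that
$$
\langle x_{n''},\chi_{n''}\rangle\ge1-3e^{-4}-\tfrac3{100}>0.9.\tag{3.2}
$$

*Case 1: $\{\Lambda_i\}$ is unbounded.* We let the iterate build up in the kernel of $K(t)$, and then make that kernel disappear.

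Take a large $i$ with $\Lambda_i=\max_{j\le i}\Lambda_j$. Along such indices, $\Lambda_i\to\infty$. There is $M_0\ge1$, independent of $i$, such that
$$
|\rho_{N_i}-\rho_{N_{i-Q}}|\le M_0|\rho_{N_{i+1}}-\rho_{N_i}|.
$$
Put
$$
\vartheta=\frac1{2M_0+1},\qquad \eta=\frac{\vartheta}{100},\qquad \varepsilon_*=\frac{\eta\vartheta}{12}.
$$
Let $H_1=H_2=\ell^2$ and $P(t)=(V-tI)E$, where $V$ is the backward shift and $E=\operatorname{diag}(\eta,1,1,\dots)$.

For $0\le t<1$, the vector
$$
\chi(t)=((1,\eta t,\eta t^2,\dots),0)
$$
lies in the kernel of $K(t)$. Let $u=\chi(0)$. Then $\langle u,\chi(t)\rangle=1$, and the length of $\chi$ on $[0,1-\vartheta]$ is at most $\eta/\vartheta=1/100$. For $t>1$, in contrast,
$$
\eta(t-1)\|x\|\le\|K(t)x\|\le(t+1)\|x\|.\tag{3.3}
$$

Choose $t^*=1-\vartheta$ and $\Delta=(\rho_{N_{i+1}}-\rho_{N_i})/(2\vartheta)$. For large $i$ we have $|\Delta|\,\|K(t^*)\|\le1$. The sequence $\{t_n\}_{n\ge N_0}$ is nondecreasing, and
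$$
t_{N_{i-Q}}\ge0,\qquad t_{N_i}=1-\vartheta,\qquad t_{N_{i+1}}=1+\vartheta,\qquad\omega\ge c_0\Lambda_i\bar\alpha_i.
$$
Fix $c_0$, independently of $i$, so that $\|\zeta_n\|\le\alpha_n/100$ for $n\le N_{i+2}$.

Applying (3.2) on $[N_{i-Q},N_i)$ with $\chi_n=\chi(t_n)$ gives $\|x_{N_i}\|\ge0.9/1.01>0.8$. Skew-adjointness implies $\|(I-\omega\tau_nK(t_n))x_n\|\ge\|x_n\|$. Thus $\|x_{n+1}\|\ge\|x_n\|-3\alpha_n$ for $n<N_{i+2}$, and
$$
\|x_n\|\ge0.8-12h=\tfrac12\qquad(N_i\le n\le N_{i+2}).
$$

Suppose that $\|x_n-x_{n'}\|<\varepsilon_*$ throughout an interval $[n',n'']\subset[N_{i+1},N_{i+2}]$ with $n'<n''$. Let $\Theta=\sum_{n'\le n<n''}\tau_n$, and let $\bar t\ge1+\vartheta$ be the mean of the $t_n$ with weights $\tau_n/\Theta$. Since $\bar t+1\le3(\bar t-1)/\vartheta$, (3.3) gives
$$
\Big\|\sum_{n'\le n<n''}\tau_nK(t_n)x_n\Big\|\ge\Theta\Big(\frac{\eta(\bar t-1)}2-(\bar t+1)\varepsilon_*\Big)\ge\frac{\Theta\eta\vartheta}4.
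$$
Summing (3.1) shows that the left side is at most $(\varepsilon_*+6h)/\omega\le1/\omega$. Hence $n''-n'\le M/\omega$.

Every longer subinterval of $[N_{i+1},N_{i+2}]$ therefore contains an $\varepsilon_*$-fluctuation. Since $N_{i+2}-N_{i+1}\ge h/\bar\alpha_i$, the number of these fluctuations is at least
$$
\Big\lfloor\frac h{M/(c_0\Lambda_i)+\bar\alpha_i}\Big\rfloor.
$$
This tends to infinity along the chosen indices, which proves (a) in Case 1.

*Case 2: $\Lambda=\sup_i\Lambda_i<\infty$.* Here we make a kernel appear and disappear many times.

First, for every $Z>0$ there are arbitrarily large $i<j$ with
$$
\bar\alpha_j\ge\bar\alpha_i/2,\qquad|\rho_{N_j}-\rho_{N_i}|\ge Z\sqrt{\bar\alpha_i}.\tag{3.4}
$$
Suppose not. For large $i$, the first $i'>i$ with $\bar\alpha_{i'}<\bar\alpha_i/2$ then satisfies $|\rho_{N_{i'}}-\rho_{N_i}|\le(Z+\Lambda)\sqrt{\bar\alpha_i}$. Iterating and summing a geometric series gives $|\rho-\rho_{N_i}|=O(\sqrt{\bar\alpha_i})$. By monotonicity and $\bar\alpha_i\le M\bar\alpha_{i+1}$, this implies (1.2), a contradiction.

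Let $\mathbf e_0,\dots,\mathbf e_L$ be the standard basis of $\mathbb R^{L+1}$. Define
$$
H_1=\{g\in\mathbb R^{L+1}:g_0=g_1+\dots+g_L\},\quad H_2=\mathbb R^L,\quad P(t)g=((t-2l)g_l)_{l=1}^L.
$$
Let $u=(\operatorname{Proj}_{H_1}\mathbf e_0,0)$ and $\chi^l=(\mathbf e_0+\mathbf e_l,0)$. Then
$$
K(2l)\chi^l=0,\qquad \langle u,\chi^l\rangle=1,\qquad \|\chi^l\|=\sqrt2.
$$
For an odd integer $k$, we have $\sum_l(k-2l)^{-2}\le\pi^2/4$. The Cauchy-Schwarz inequality therefore gives, for $x=(g,g')$,
$$
|\langle x,\chi^l\rangle|=|g_0+g_l|\le3\|K(k)x\|\qquad(k\text{ odd}).\tag{3.5}
$$

Let $\Gamma>(Q+1)\Lambda$ be a constant to be fixed below, and choose $i,j$ as in (3.4) with $Z=(2L+2)\Gamma$. Take $t^*=0$ and $\Delta=\pm\Gamma\sqrt{\bar\alpha_i}$, with the sign that makes $\{t_n\}_{n\ge N_0}$ nondecreasing. For large $i$ we have $|\Delta|\,\|K(0)\|\le1$. Also $\omega=c_0\Gamma\bar\alpha_i$.

Between $N_i$ and $N_j$, the number $t_n$ increases from $0$ to at least $2L+2$, by at most $\Lambda/\Gamma$ per cell. For $k=2,\dots,2L+1$, let *window $k$* consist of the $Q$ cells following the first cell endpoint at which $t_n\ge k$. On this window, including its right endpoint,
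$$
k\le t_n\le k+(Q+1)\Lambda/\Gamma<k+1.
$$
The windows are thus disjoint, occur in order, and lie in $[N_i,N_j]$, where $\alpha_n\ge\bar\alpha_i/2$.

Replacing $t_n$ by $k$ in (3.1) on window $k$ adds an error of norm at most $c_0\tau_n(Q+1)\Lambda\bar\alpha_i$. We fix $c_0$, independently of $\Gamma$, $L$ and $i$, so that the total error is at most $\alpha_n/100$. By (3.2), the iterate at the right endpoint of window $2l$ satisfies $\langle x_n,\chi^l\rangle>0.9$.

On window $2l+1$, let $\bar x$ be the mean of the $x_n$ with weights proportional to $\tau_n$. This window has at least $4/\bar\alpha_i$ indices. Summing the recursion over it gives
$$
4c_0\Gamma\,(\inf_n\tau_n)\,\|K(2l+1)\bar x\|\le2+6Qh=26.
$$
Fix $\Gamma$ so large that this forces $\|K(2l+1)\bar x\|\le1/30$. By (3.5), some iterate in this window has $\langle x_n,\chi^l\rangle\le0.1$. The two iterates just found are more than $0.8/\sqrt2>1/2$ apart. Taking $l=1,\dots,L$ proves (a) with $\varepsilon_*=1/2$.

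*Proof of* (b). Let $\varepsilon_k\to0$ be positive, and put $\bar\varepsilon=\max_k\varepsilon_k$. Choose $1=k_0<k_1<\cdots$ so that $\varepsilon_k\le2^{-j}\bar\varepsilon$ for $k\ge k_j$. By (a), choose skew runs successively so that the $j$th has $k_{j+1}-k_j$ $\varepsilon_*$-fluctuations, all later than those already selected. Multiply its anchor $u$ by $2^{-j}\bar\varepsilon/\varepsilon_*$, which multiplies the run by the same factor. The anchors are now square summable in norm, so the orthogonal direct sum is a skew run. It realizes $\{\varepsilon_k\}$. $\square$

**Theorem 3.2** *Assume* (C0)-(C3). *There is $M$, depending only on $\kappa$ and the control sequences, such that for $0<\varepsilon\le D$ every run of size at most $D$ has at most*
$$
\exp\big(M\log^2(2D/\varepsilon)\big)
$$
*$\varepsilon$-fluctuations. If $f$ is constant, it has at most $M(D/\varepsilon)^M$.*

*Proof* Let $D=1$, and suppose first that $f$ is constant. At most $2^{k_0}$ fluctuations start before time $2^{k_0}$. Call a later block *bad* if $\hat d_k>\varepsilon/4$. By Lemma 2.5(b), there are at most $M\varepsilon^{-2}$ bad blocks. By Lemma 2.4(b), each contains an endpoint of at most $M\varepsilon^{-M}+2$ fluctuations. Every remaining fluctuation is an $\varepsilon/2$-fluctuation of $\{\xi_n\}$, and Lemma 2.5(a) allows at most $16\varepsilon^{-2}$ of these. This proves the polynomial bound.

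Now let $f$ be general. Call an interval of indices *$\varepsilon$-small* if the run stays, on that interval, within distance $\varepsilon$ of some point of $C_1$. The set of all indices is $1$-small. We claim that, for $\varepsilon\le1$, each $\varepsilon$-small interval $I$ splits into at most $M\varepsilon^{-M}$ intervals that are $\frac{1+\kappa}2\varepsilon$-small.

Let $v\in C_1$ be a center for $I$, and let $\{x_n'\}$ be the run with the same data except that $f$ is replaced by the constant $f(v)$. It has size at most $1$. For $n\in I$,
$$
\|x_{n+1}-x_{n+1}'\|\le\alpha_n\kappa\varepsilon+(1-\alpha_n)\|x_n-x_n'\|,
$$
and hence
$$
\|x_n-x_n'\|\le\kappa\varepsilon+2\exp\Big(-\sum_{\min I\le j<n}\alpha_j\Big).\tag{3.6}
$$
Put $\varepsilon'=(1-\kappa)\varepsilon/4$. A sequence with at most $L$ $\varepsilon'$-fluctuations splits greedily into at most $L+1$ intervals, on each of which it stays within $\varepsilon'$ of its first term.

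By (2.1), the initial part of $I$ on which the last term of (3.6) exceeds $\varepsilon'$ meets at most $M\log(2/\varepsilon')$ blocks. Lemma 2.4(b) splits this part into at most $M\varepsilon^{-M}$ intervals that are $\varepsilon'$-small. On the rest of $I$, apply the greedy splitting to $\{x_n'\}$. The polynomial bound gives at most $M\varepsilon^{-M}$ intervals, and (3.6) shows that each is $(\kappa\varepsilon+2\varepsilon')$-small. This proves the claim.

After $j$ applications, all indices are divided into at most $e^{Mj^2}$ intervals that are $(\frac{1+\kappa}2)^j$-small. For some $j\le M\log(2/\varepsilon)$, these are $\varepsilon/3$-small. No $\varepsilon$-fluctuation has both endpoints in one of them, and the theorem follows. $\square$

We do not claim that the dependence on $\varepsilon$ in Theorem 3.2 is optimal. For constant $f$ and smoother parameters, the next result gives the optimal exponent.

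**Theorem 3.3** *Assume* (C0)-(C2), *with $a<1$ or $c>1$. Suppose that $\{\beta_n\}$ and $\{r_n\}$ have bounded variation and that $|\rho_{n+1}-\rho_n|=O(\sqrt{\alpha_n}/n)$. Then every run of size at most $D$ with constant $f$ satisfies*
$$
\sup_{n_1<n_2<\cdots}\sum_j\|x_{n_{j+1}}-x_{n_j}\|^2\le MD^2.
$$

*Proof* Let $D=1$, $f\equiv u$ and $\kappa=0$, and keep the notation of Lemmas 2.4 and 2.5. The assumptions imply (C3) and $\sum n\delta_n^2<\infty$. Lemma 2.4(a) and (2.3) give $\|m_n\|\le M\alpha_n$.

Put $\lambda_n=\alpha_n-\alpha_{n+1}$ and $\psi_n=\|x_n-u\|^2\le4$. Then
$$
2\langle x_n-u,x_{n+2}-x_{n+1}\rangle\le\psi_{n+2}-\psi_{n+1}-w_{n+1}^2+2w_nw_{n+1}\le\psi_{n+2}-\psi_{n+1}+w_n^2.
$$
Apply $\|X+Y\|^2\le\|X\|^2+2\langle Y,X+Y\rangle$ to (2.4), and use (2.5). We obtain
$$
\begin{aligned}
w_{n+1}^2\le{}&\big((1-\alpha_{n+1})^2+\lambda_n\big)w_n^2+\lambda_n(\psi_{n+2}-\psi_{n+1})\\
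&+M\Big(\frac{\|R_n\|^2}{n^2}+\frac{\sqrt{\alpha_n}}n\|R_n\|w_n+\delta_n\alpha_nw_{n+1}\Big).
\end{aligned}
$$
By (C1), $\lambda_n$ is comparable to $\alpha_n/n$ and $\lambda_{n-1}/\lambda_n=1+(1+a+o(1))/n$. Moreover, $2\lim n\alpha_n>1+a$, the limit being infinite if $a<1$. Hence $E_n=w_n^2/\lambda_{n-1}$ satisfies, for large $n$,
$$
E_{n+1}\le\Big(1-\frac{\alpha_n}M\Big)E_n+\psi_{n+2}-\psi_{n+1}+M\Big(\frac{\|R_n\|^2}{n\alpha_n}+\frac{\|R_n\|}{\sqrt{\alpha_n}}w_n+n\delta_nw_{n+1}\Big).
$$
Sum up to $N$, noting that $\alpha_nE_n$ is comparable to $nw_n^2$. By Lemma 2.5(c) and the Cauchy-Schwarz inequality, $Y_N=\sum_{n\le N+1}nw_n^2$ satisfies $Y_N\le M+M\sqrt{Y_N}$. Thus $\sum nw_n^2\le M$.

Together with Lemma 2.5(a), this shows that the lengths
$$
L_k=\sum_{n\in I_k}(w_n+\|\xi_{n+1}-\xi_n\|)
$$
satisfy $\sum_kL_k^2\le M$.

Consider the squared increments of $x_n-\xi_n$ along an increasing sequence of indices starting at or after $2^{k_0}$. Those with both endpoints in $I_k$ add up to at most $2\hat d_kL_k$. Those joining different blocks add up to at most $4\sum_k\hat d_k^2$. By Lemma 2.5(b), the total is at most $M$. Lemma 2.5(a) and Minkowski's inequality give the same bound for $\{x_n\}$. Earlier indices contribute at most $4\cdot2^{k_0}$. $\square$

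Since (C1) implies the assumptions on $\{\alpha_n\}$ in Theorem 3.1, Theorems 3.1 and 3.2 give the criterion stated in the introduction.

**Corollary 3.4** *Assume* (C0)-(C2), *let $\{\rho_n\}$ be eventually monotone with limit $\rho$, and fix $\kappa\in[0,1)$. The following are equivalent:*

(a) *for each $\varepsilon>0$, the number of $\varepsilon$-fluctuations is bounded uniformly over all runs of size at most $1$ with $\kappa$-Lipschitz $f$;*

(b) *$|\rho_n-\rho|=O(\sqrt{\alpha_n})$.*

The control sequences in Corollary 3.4 satisfy the hypotheses of [3, Theorem 3.1], so the runs converge strongly on both sides of the threshold. For constant $f$ we can also describe exactly which jumps occur.

**Corollary 3.5** *Assume* (C0) *and* (C1), *with $a<1$ or $c>1$. Suppose that each of $\{\beta_n\}$, $\{r_n\}$ and $\{\rho_n\}$ is eventually convex or eventually concave. If* (1.2) *holds, the positive sequences realized by runs with constant $f$ are exactly the square summable ones. If* (1.2) *fails, they are exactly the null sequences.*

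*Proof* A bounded sequence $\{v_n\}$ that is eventually convex or concave is eventually monotone, and its absolute differences are eventually nonincreasing. If $v$ is its limit, then
$$
n|v_{n+1}-v_n|\le2|v_{\lfloor n/2\rfloor}-v|
$$
for large $n$. In particular, (C2) holds. If (1.2) fails, the assertion follows from Theorem 3.1(b) and strong convergence. If (1.2) holds, Theorem 3.3 applies, so every realized sequence is square summable.

Conversely, let $\{\varepsilon_k\}$ be positive and square summable. Take
$$
C=H=\ell^2,\quad A=0,\quad F=0,\quad f\equiv x_1=(2\varepsilon_k)_k,\quad B=\operatorname{diag}(b_k),
$$
with $0<b_k\le1$. The $k$th coordinate of the run depends on $B$ only through $b_k$. It tends to $0$ as $n\to\infty$, and at any fixed time it tends to $2\varepsilon_k$ as $b_k\downarrow0$. Starting from $n_1=1$, choose $b_k$ so that this coordinate is at least $3\varepsilon_k/2$ at time $n_k$. Then choose $n_{k+1}>n_k$ at which it is at most $\varepsilon_k/2$. This run realizes $\{\varepsilon_k\}$. $\square$

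## 4 Applications

We now apply the results to the special schemes of [3]. The first has two equilibrium problems; superscripts indicate the bifunction.

**Theorem 4.1** *Under the assumptions of Corollary* 3.4, *consider*
$$
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^F_{s_n}T^G_{r_n}x_n,
$$
*where $F,G$ satisfy* (A1)-(A4) *and $EP(F)\cap EP(G)\ne\emptyset$. The sequences of size at most $1$ generated in this way admit a uniform bound on the number of $\varepsilon$-fluctuations for every $\varepsilon>0$ if and only if* (1.2) *holds.*

*Proof* There is a maximal monotone operator with zero set $EP(G)$ and resolvents $T_r^G$ [20]. The sequences are therefore runs with $A=0$, and Theorem 3.2 gives sufficiency. Every skew run has this form with $G(x,y)=\langle Bx,y-x\rangle$, so Theorem 3.1 gives necessity. $\square$

With only one resolvent parameter, no condition like (1.2) is needed.

**Theorem 4.2** *Assume* (C0)-(C2) *with $s_n=r_n$. The bounds of Theorem* 3.2 *hold for $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n$ in each of the following cases:*

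(a) *$y_n=T_{r_n}x_n$, where $EP(F)\ne\emptyset$;*

(b) *$y_n=\operatorname{Proj}_C(x_n-r_nAx_n)$, where $A$ is $\nu$-inverse-strongly monotone, $\sup r_n<2\nu$, and the variational inequality for $A$ on $C$ has a solution;*

(c) *$C=H$ and $y_n=\arg\min_z\{g(z)+\|z-x_n\|^2/(2r_n)\}$, where $g$ is proper, convex and lower semicontinuous and has a minimizer.*

*Proof* Here $\rho_n=1$, so (C3) holds. In (a), take $A=B=0$. In (b), take $F=0$ and let $B$ be the normal cone operator of $C$. In (c), take $A=0$, $F=0$ and $B=\partial g$. $\square$

Finally, errors with a prescribed summable bound do not change the criterion.

**Theorem 4.3** *Fix a summable sequence $\eta_n\ge0$. Corollary* 3.4 *remains true if its statement* (a) *ranges over all sequences* (1.1) *with data of size at most $1$ and $\|e_n\|\le\eta_n$, the bound being allowed to depend on $\{\eta_n\}$.*

*Proof* Necessity follows by taking $e_n=0$. For sufficiency, compare a perturbed sequence $\{\tilde x_n\}$ with the run $\{x_n\}$ having the same data. Nonexpansiveness gives $\|\tilde x_n-x_n\|\le v_n$, where $v_1=0$ and $v_{n+1}=q_nv_n+\eta_n$. Since $\sum\alpha_n=\infty$ and $\sum\eta_n<\infty$, we have $v_n\to0$.

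Choose $N$ with $v_n\le\varepsilon/4$ for $n\ge N$; this choice does not depend on the operators. All but at most $N$ of the $\varepsilon$-fluctuations of $\{\tilde x_n\}$ are $\varepsilon/2$-fluctuations of $\{x_n\}$. Theorem 3.2 completes the proof. $\square$
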